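# Least-Loss Recovery of an Optimal Periodic Drone Schedule Takes $n^2+O(n)$ Periods in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kats and Levner showed how to assign identical drones to $n$ periodically repeated flights so as to maximize the environmental benefit per drone. They suggested that their reduction to a single period should extend to recovery from disruptions. We determine how many periods such an extension must consider. In the model, all flights are flown on time once the disruption has ended, flights and setups are shorter than a period, benefits are non-negative, and drones may idle. Let the optimal schedule use $K$ drones, and let $K_{\min}$ and $K_{\max}$ be the extreme fleet sizes of one-period assignments. If the fleet can return to its schedule at all, it can do so with the least loss of benefit within $(K-K_{\min})(K_{\max}-K+1)+15\le n^2+15$ periods, however many drones were displaced. Conversely, for every $n\ge 6$ we construct an instance in which, after one arbitrarily short delay, every least-loss recovery lasts at least $n^2-4n-1$ periods. A quadratic duration remains necessary for every constant approximation factor. The upper bound also gives a strongly polynomial recovery algorithm.

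**Keywords:** periodic scheduling; fleet of drones; disruption recovery; lower bound; algebraic independence

## 1. Introduction

The environmental benefit of a fleet of delivery drones depends on how its flights are chained together. For a periodic timetable of $n$ flights, Kats and Levner [1] find in $O(n^3)$ time the chaining with the largest benefit per drone. They fold the infinite graph of flights onto one period and solve a parametric assignment problem. They also observe that the best fleet can be larger than the smallest feasible one.

Their conclusion names recovery from unexpected disruptions as a problem to which this approach should extend. A disruption destroys periodicity, so the graph must be unfolded again over some window, after which the regular schedule resumes. We ask how long the window must be if no benefit is to be wasted.

The answer depends on the surplus of drones observed in [1]. Put $s=K-K_{\min}$ and $h=K_{\max}-K$. In the model of Section 3, we prove the following.

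- If recovery is possible, some least-loss recovery lasts at most $s(h+1)+15\le n^2+15$ periods. The bound depends neither on the magnitudes of the benefits nor on the number of displaced drones.
- One late flight can force every least-loss recovery to last at least $sh-1$ periods, for any coprime $s,h\ge2$. It can force at least $n^2-4n-1$ periods, for any $n\ge6$.
- On these instances, accepting $L$ times the least loss reduces the lower bounds only by a factor of about $L$.

Thus a window of 15 periods suffices when the optimal fleet is a smallest one. In general, a window of $o(n^2)$ periods gives no constant approximation ratio.

Section 2 reviews related work, and Section 3 states the problem and the theorems. Section 4 passes to a flow problem, Section 5 removes idle periods, and Section 6 completes the upper bound by a dimension count. Section 7 gives the algorithm, Section 8 constructs the slow instances, and Section 9 concludes.

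## 2. Previous work

Dantzig and Fulkerson [2] minimized the fleet for a finite timetable. Karzanov and Livshits [3] and Orlin [4] did so for a periodic one, and Orlin [5] optimized the average cost of periodic flows. Kats and Levner [1] optimized the benefit per vehicle, using the algorithm of Gassner and Klinz [6]. A repair of finite duration does not change a long-run average, so these objectives do not distinguish between repairs.

The idea of rejoining a preplanned schedule is the match-up approach of Bean et al. [7]. Recovery models for vehicles and aircraft are discussed in [8,9]. Schlöter and Weismantel [10] establish a repeated structure of minimum-cost flows over time for sufficiently large horizons. Transience bounds in max-plus algebra [11] concern a single optimal walk. Applied directly to a fleet, they involve exponentially many states.

The closest quantitative results concern one-counter automata. Etessami, Wojtczak and Yannakakis [12] showed that, with $n$ states, a path from counter value one to counter value zero never needs to rise above $n^2$. Two cycles of coprime lengths show that the quadratic order is necessary [12,13]; see also [14, Example 2.5]. A single chain of exchanges between drones is such a path, with the period as the counter. Section 8 borrows the coprime cycles and realizes them in a timetable.

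The upper bound in [12] shortens a path by shifting a part of it. When several chains of exchanges are present, the shifted part may collide with the others. We therefore use symbolic determinants, as introduced for matchings by Edmonds [15]. That the dimension of a Grassmannian restricts the leading terms of minors is familiar from tropical geometry [16,17]. Linear algebra also gives quadratic bounds for cut sparsifiers of acyclic graphs [18]. Our new steps are to apply a dimension count to all time shifts of one optimal recovery, and to eliminate unlimited idling. We know of no earlier sharp bound on the duration of least-loss recovery for a fleet.

## 3. Description of the problem

We use the data of [1]. The period has length $p$. Task $i$ departs at time $a_i\in[0,p)$ in every period and lasts $d_i\in(0,p)$. Its occurrence in period $t$ is the *flight* $(i,t)$. Every ordered pair of tasks has a setup time $r_{ij}\in[0,p)$ and a benefit $e_{ij}\ge0$. A drone can fly $(j,t')$ next after $(i,t)$ exactly when $t'\ge t+k_{ij}$, where

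$$k_{ij}=\lceil (a_i+d_i+r_{ij}-a_j)/p\rceil\in\{0,1,2,3\}.\tag{1}$$

It then earns $e_{ij}$ and *idles* for $t'-t-k_{ij}$ periods.

An *assignment* is a permutation $A$ of the tasks. It requires $K(A)=\sum_i k_{iA(i)}$ drones and earns $E(A)=\sum_i e_{iA(i)}$ per period. Let $K_{\min}$ and $K_{\max}$ be the extreme values of $K(\cdot)$.

Fix an assignment $A$ that minimizes $\lambda K(\cdot)-E(\cdot)$ for some $\lambda\ge0$. A maximizer of $E/K$ qualifies, with $\lambda$ equal to the optimal ratio. So does the most beneficial assignment with $K_{\min}$ drones, with $\lambda$ large. Write

$$K=K(A),\qquad s=K-K_{\min},\qquad h=K_{\max}-K.$$

The *planned connection* of $(i,t)$ leads to $(A(i),t+k_{iA(i)})$. Exactly $K$ planned connections, one per drone, lead from a negative period to a non-negative one.

A *disruption* specifies, for every drone $\omega$ and task $j$, a number $\ell_{\omega j}\in\{0,1,2,3,\infty\}$ and a benefit $e_{\omega j}$. From period 0 on, drone $\omega$ can begin with flight $(j,t)$ exactly when $t\ge\ell_{\omega j}$. It then earns $e_{\omega j}$.

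The *rows* are the $K$ drones and the flights of non-negative periods. The *columns* are the flights of non-negative periods. A *recovery plan* is a bijection from rows to columns that gives each row an admissible next flight, and in which all but finitely many flights use their planned connections.

The *duration* of a plan is the least $T\ge0$ such that all flights of periods $t\ge T$ use their planned connections. Its *loss* is the sum, over all rows, of the benefit in undisturbed operation minus the benefit under the plan. Only finitely many terms are non-zero.

**Problem R.** Given $A$ and a disruption, find a recovery plan of least loss, or decide that no recovery plan exists.

**Remark 1.** Delays, diversions, cancellations and sporadic flights before period 0 enter only through $\ell_{\omega j}$ and $e_{\omega j}$. All drones may be affected. The bound 3 expresses that the disruption is over; an undisturbed drone has $\ell_{\omega j}\le2$.

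**Theorem 1.** *If a recovery plan exists, then there is a least-loss recovery plan of duration at most $s(h+1)+15\le n^2+15$.*

**Theorem 2.** *In each case below there is an instance with a unique maximizer $A$ of $E/K$, and a disruption caused by an arbitrarily short delay of one flight, with the following property. The least loss exists and is positive, and for every integer $L\ge1$, every plan with at most $L$ times the least loss has duration at least $\Theta/L-1$.*

*(a) For any coprime $s,h\ge2$, there is such an instance with these values of $s$ and $h$, with $n=s+h+1$ and $\Theta=sh$. Its setup times satisfy the triangle inequality.*

*(b) For any $n\ge6$, there is such an instance with $n$ tasks and $\Theta\ge n^2-4n$.*

We use without further comment the duality theorem for the assignment problem, including integrality of the dual for integer costs, and flow decomposition [19].

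## 4. Reduction to a flow problem

**Proposition 1.** *We have $s+h\le2n-1$. If a recovery plan exists, then a least-loss plan exists.*

**Proof.** By (1), $pk_{ij}-(a_i+d_i-a_j)\in[0,2p)$. Summing over any assignment shows that $pK(\cdot)-\sum_i d_i\in[0,2np)$. Hence $K_{\max}-K_{\min}<2n$.

By the choice of $A$, there are reals $\mu_i,\nu_j$ such that

$$w_{ij}=\lambda k_{ij}-e_{ij}-\mu_i-\nu_j\ge0,\qquad w_{iA(i)}=0.$$

If $(i,t)$ is followed by $(j,t')$ after $\iota$ idle periods, then

$$-e_{ij}=w_{ij}+\lambda\iota+(\mu_i+\lambda t)+(\nu_j-\lambda t').\tag{2}$$

For a drone, put $w_{\omega j}=\lambda\ell_{\omega j}-e_{\omega j}-\nu_j$ and $\iota=t'-\ell_{\omega j}$. Then (2) holds without its first bracket.

The brackets depend only on the row and only on the column, respectively. A plan differs from undisturbed operation by a permutation of finitely many columns. Therefore

$$\text{loss}=\text{constant}+\sum_{\text{rows}}(w+\lambda\iota).\tag{3}$$

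The terms $w_{\omega j}$ contribute one of finitely many values. The rest of the sum is a non-negative integer combination of finitely many fixed non-negative reals. So the loss takes only finitely many values below any bound, and its minimum is attained. ∎

We next change the time coordinate so that only $s$ units of flow, rather than $K$, pass from one level to the next. Choose integers $u_i,v_j$ that are dual optimal for minimizing $K(\cdot)$, with $\max_i u_i=0$, and put

$$\kappa_{ij}=k_{ij}-u_i-v_j\ge0.$$

Every row and every column of the matrix $\kappa$ contains a zero. The zeros in the columns give $v_j\ge0$. A row with $u_i=0$ gives $v_j\le3$, and the zeros in the rows then give $u_i\ge-3$. Thus $\kappa_{ij}\le6$. Since $\sum u_i+\sum v_j=K_{\min}$,

$$\sum_i\kappa_{iA(i)}=s,\qquad \max_{A'}\sum_i\kappa_{iA'(i)}=s+h.\tag{4}$$

Give row $(i,t)$ the *level* $t+u_i$, and column $(j,t)$ the level $t-v_j$. Denote the row and the column of level $t$ by $R(i,t)$ and $C(j,t)$. They exist for all $t\ge0$. Row $R(i,t)$ can take $C(j,t')$ exactly when $t'\ge t+\kappa_{ij}$. Call the drones and the rows of negative level *early*.

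**Proposition 2.** *In every recovery plan, exactly $s$ columns of non-negative level are taken by early rows.*

**Proof.** Take $H$ so large that all rows of level at least $H$ use planned connections. The columns of non-negative level that they leave are

$$C(A(i),t),\qquad 0\le t<H+\kappa_{iA(i)},\quad i=1,\dots,n.\tag{5}$$

By (4) there are $nH+s$ of them. The rows of levels $0,\dots,H-1$ take $nH$ of these. ∎

Fix a least-loss plan $\sigma$, and freeze its pairs whose columns have negative level. Build an uncapacitated network on the nodes $R(i,t)$ and $C(j,t)$, $t\ge0$. For a node $\xi$, let $\xi^+$ and $\xi^-$ be its copies one level higher and lower. There are two kinds of arcs:

- *connection arcs* $R(i,t)\to C(j,t+\kappa_{ij})$, of cost $c_{ij}=e_{iA(i)}-e_{ij}$;
- *idle arcs* $\xi\to\xi^+$, of cost zero.

Each $R$-node supplies one unit and each $C$-node demands one. Each of the $s$ early rows of Proposition 2 keeps the task $j$ that $\sigma$ gives it. It supplies an extra unit at its earliest admissible column $C(j,t)$ with $t\ge0$. This level is at most 5.

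A *flow* means a non-negative integer flow with these supplies and demands that, outside a finite set of arcs, is 1 on planned connections and 0 elsewhere. The plan $\sigma$ gives a flow. Conversely, decomposing a flow into unit paths and adding the frozen pairs gives a recovery plan. Its loss is the cost of the flow plus a constant. Hence minimum-cost flows exist, and they give least-loss plans.

## 5. Elimination of idle periods

**Proposition 3.** *Put $b=s+6$. There is a least-loss plan in which no row of level at least $b$ idles, and every column $C(j,t)$ with $t\ge b$ that is not taken by such a row satisfies $t<b+\max_i\kappa_{ij}$.*

**Proof.** For a flow $F$, let $q(\xi)$ be its value on $\xi\to\xi^+$, and let $Q(t)$ be the sum of $q(\xi)$ over level $t$. Choose $F$ to minimize lexicographically

$$\Big(\text{cost},\ \sum_tQ(t),\ \sum_t t\,Q(t)\Big).$$

The last two entries are non-negative integers, so the minimum exists. Accordingly, give a connection arc the weight $(c_{ij},0,0)$, and an idle arc leaving level $t$ the weight $(0,1,t)$.

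The residual network contains every arc. It also contains the reverse, with negated weight, of every arc that carries flow. A closed walk splits into simple cycles, and one unit can be pushed around any simple residual cycle. So *no closed residual walk has lexicographically negative weight*.

*Step 1. The difference graph.* For a connection arc $\alpha$, let $\alpha^+$ be its translate one level up. Form a finite directed multigraph $\Gamma$ as follows. If $F(\alpha^+)>F(\alpha)$, insert $F(\alpha^+)-F(\alpha)$ copies of $\alpha$. If $F(\alpha^+)<F(\alpha)$, insert $F(\alpha)-F(\alpha^+)$ copies of its reverse. In the first case $F(\alpha^+)>0$, and in the second $F(\alpha)>0$. Hence

$$\text{every arc of }\Gamma\text{ is residual, and so is the reverse of its translate.}\tag{6}$$

Let $\Delta(\xi)$ be the out-degree minus the in-degree of $\xi$ in $\Gamma$. If $\xi$ has level at least 6, then $\xi$ and $\xi^+$ have the same supply, and their incident arcs are translates of each other. Subtracting their conservation equations gives

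$$\Delta(\xi)=2q(\xi)-q(\xi^-)-q(\xi^+).\tag{7}$$

Decompose $\Gamma$ into cycles and paths, so that $\max(\Delta(\xi),0)$ paths start at each node $\xi$ and $\max(-\Delta(\xi),0)$ paths end there.

*Step 2. Paths do not end below their starting level.* Let a path $P$ of the decomposition start at $\xi$, of level $t\ge6$, and end at $\eta$, of level $t'$. By (7), $q(\xi)>0$. Follow $P$, then $\eta\to\eta^+$, then the translate of $P$ backwards, and finally $\xi^+\to\xi$. By (6) this is a closed residual walk. Its weight is $(0,0,t'-t)$, so $t'\ge t$.

Fix $\tau\ge6$. The sum of (7) over all levels $t\ge\tau$ is $Q(\tau)-Q(\tau-1)$. Consequently,

$$Q(\tau-1)-Q(\tau)=\#\{\text{paths that start below level }\tau\text{ and end at level}\ge\tau\}.\tag{8}$$

*Step 3. The decrease is strict.* Suppose that $Q(\tau-1)=Q(\tau)>0$. Call a node $\eta$ a *top* if its level exceeds $\tau$ and $q(\eta^-)>0=q(\eta)$. The set of tops is finite and non-empty.

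By (7), some path $P$ ends at each top $\eta$. By (8), its first node $\xi$ has level at least $\tau$, and so $q(\xi)>0$. Let $\psi(\eta)$ be the first of $\xi^+,\xi^{++},\dots$ at which $q$ vanishes. It is a top. From $\psi(\eta)$ we can descend to $\xi$ along at least one reversed idle arc, and then follow $P$ to $\eta$.

The map $\psi$ has a cycle. Joining the corresponding walks gives a closed residual walk that consists of arcs of $\Gamma$ and $m\ge1$ reversed idle arcs. Its weight has the form $(c,-m,\ast)$. The reverse of its translate is also residual, by (6) and because forward idle arcs are always residual. That walk has cost $-c$. Hence $c=0$, and the first walk has negative weight, a contradiction.

Thus $Q(\tau)\le\max(Q(\tau-1)-1,0)$ for all $\tau\ge6$. Levels $0,\dots,5$ have net supply $s$ and no arc of the network descends, so $Q(5)\le s$. It follows that $Q(t)=0$ for $t\ge s+5$.

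No node of level at least $b$ therefore meets an idle arc that carries flow. In the resulting plan, rows of these levels do not idle. Any column of these levels that they do not take is entered by a connection arc from a level below $b$. This gives the stated inequality. ∎

## 6. Reduction to a dimension count

Renumber the levels so that $b$ becomes 0, and discard the lower levels. A *tail* is an injective map that sends each row $R(i,t)$, $t\ge0$, to a column $C(j,t+\kappa_{ij})$, with $j=A(i)$ for all but finitely many rows.

The *cost* of a tail is the sum of its $c_{ij}$. Its *length* is the least $H\ge0$ such that all rows of level at least $H$ use planned connections. Its *boundary* is the set of unused columns, which has $s$ elements by the count in (5). A boundary is *shallow* if each of its columns $C(j,t)$ has $t<\max_i\kappa_{ij}$.

**Proposition 4.** *Let $B$ be shallow, and suppose that there is a least-cost tail with boundary $B$. Then there is one of length at most $sh+6$.*

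**Proof.** *Step 1. A tail whose shifts are all optimal.* List the triples $(i,j,t)$ by increasing $t$. Within each level use the same order of pairs, with the planned pairs first. Order the finitely supported integer vectors $\chi=(\chi_{ijt})$ by $\sum c_{ij}\chi_{ijt}$, and break ties by the entry in the last coordinate where they differ. This total order is compatible with addition and with translation of levels.

Represent a tail $\varphi$ by $\chi(\varphi)$, its incidence vector minus that of the planned tail. Among tails of equal cost, a shorter one is smaller, and there are finitely many tails of each length. So there is a smallest tail $\varphi$ with boundary $B$. Let $H$ be its length. We may assume $H>6$.

For $0\le m\le H$, obtain $\varphi_m$ from $\varphi$ by deleting the levels below $m$ and lowering the others by $m$. This is a tail of length $H-m$. Its boundary $B_m$ is shallow, because each of its columns comes from $B$ or was used by a deleted row.

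Moreover, $\varphi_m$ is the smallest tail with boundary $B_m$. A smaller one could be raised by $m$ levels and substituted into $\varphi$, giving a smaller tail with boundary $B$.

*Step 2. Many independent minors.* Let $X$ be the $nH\times(nH+s)$ matrix with rows $R(i,t)$, $0\le t<H$, and with the columns (5). In row $R(i,t)$ and column $C(j,t+\kappa_{ij})$, whenever that column is present, place an indeterminate $X_{ijt}$. All other entries are zero.

Each $B_m$ is a set of columns of $X$. Let $D_m$ be the determinant left after deleting them. The monomials of $D_m$ correspond bijectively to the tails with boundary $B_m$ and length at most $H$. In particular, $D_m\ne0$.

For a non-zero polynomial, let $\operatorname{val}$ denote its smallest exponent vector. It is additive on products and so extends to quotients. Since $\varphi_H$ is the planned tail, Step 1 gives

$$\operatorname{val}(D_m/D_H)=\chi(\varphi_m).$$

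For $m<H$, the highest non-zero level of this vector is $H-m-1$. Hence the vectors $\chi(\varphi_0),\dots,\chi(\varphi_{H-7})$, together with the unit vectors of the indeterminates with $t<6$, are linearly independent.

Rational functions with linearly independent values of $\operatorname{val}$ are algebraically independent over $\mathbb Q$. Indeed, distinct products of their powers have distinct values, so the smallest term of a polynomial relation cannot cancel. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the indeterminates with $t<6$. We conclude that

$$\text{the }H-6\text{ ratios }D_0/D_H,\dots,D_{H-7}/D_H\text{ are algebraically independent over }\mathbb F.\tag{9}$$

*Step 3. Few parameters.* If $s=0$, all these ratios equal 1, contradicting (9). Let $s\ge1$. By (4) and duality, there are integers $\beta_j,\gamma_i$ with

$$\kappa_{ij}\le\beta_j-\gamma_i,\qquad \sum_j\beta_j-\sum_i\gamma_i=s+h,\qquad \min_i\gamma_i=0,$$

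and with a tight inequality for every $i$. A tight inequality with $\gamma_i=0$ shows that some $\beta_j$ is at most 6. Hence all $\gamma_i\le6$. Also $\beta_j\ge\max_i\kappa_{ij}$ for every $j$.

Let $I$ consist of the rows $R(i,t)$ with $t<\gamma_i$. Let $U$ consist of the columns $C(j,t)$ of $X$ with $t<\beta_j$. Then $|U|-|I|\le s+h$, and $U$ contains every $B_m$. All non-zero entries of the rows in $I$ lie in columns of $U$ and belong to $\mathbb F$.

The rows of $X$ are independent, since $D_H\neq0$. So the kernel of the submatrix $X[I,U]$ has dimension $\rho=|U|-|I|\le s+h$. Let the columns of $V$ be a basis of this kernel with entries in $\mathbb F$.

Let the $s$ columns of $Y$ be a basis of the kernel of $X$, and write $Y[S]$ for its rows indexed by $S$. Then $Y[U]=VZ$ for some $\rho\times s$ matrix $Z$. The maximal minors of a matrix of full row rank are proportional, up to signs, to the complementary minors of a kernel basis. Therefore $\det Y[B_H]\ne0$ and

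$$D_m/D_H=\pm\det Y[B_m]\,/\det Y[B_H].$$

In particular, $Z$ has rank $s$. After changing the basis $Y$, we may assume that $s$ rows of $Z$ form an identity matrix. All the ratios then lie in the field generated over $\mathbb F$ by the remaining $s(\rho-s)\le sh$ entries of $Z$. This field has transcendence degree at most $sh$ over $\mathbb F$. By (9), $H-6\le sh$. ∎

**Proof of Theorem 1.** Take the plan of Proposition 3. Its rows of level at least $b=s+6$ form a tail with a shallow boundary. This tail has least cost for its boundary, since any other such tail could replace it in the plan.

Replace it by the tail of Proposition 4. The loss is unchanged. In the original numbering, all rows of level at least $s+sh+12$ now use planned connections. A row of period $t$ has level at least $t-3$, so the duration is at most $s(h+1)+15$. Finally, $s+(h+1)\le2n$ by Proposition 1, whence $s(h+1)\le n^2$. ∎

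## 7. An algorithm for the recovery problem

### 7.1 Algorithm R1

*Step 1.* Compute $K_{\min}$, $K_{\max}$ and the reduced costs $w$ of Section 4. Set $T=s(h+1)+15$.

*Step 2.* Keep the drones, the rows of periods below $T$, and the columns that all these rows take in undisturbed operation. Join each row to its earliest admissible column of each task, if that column was kept, at cost $w$. Join each column to the next kept column of the same task at cost $\lambda$. Add a common constant to the costs of the arcs leaving drones to make them non-negative.

*Step 3.* Start with the planned connection of every flight. Route the $K$ drones to the $K$ free columns by successive shortest augmenting paths.

*Step 4.* If an augmentation is impossible, report that no plan exists. Otherwise return the resulting plan, continued by planned connections.

### 7.2 Complexity of Algorithm R1

The initial flow has cost zero, and all arc costs are non-negative. The successive shortest path method [19] therefore minimizes (3) over plans of duration at most $T$. By Theorem 1 this solves Problem R.

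The network has $O(nT)$ nodes and $O(n^2T)$ arcs. Since $T\le n^2+15$, each of the $K\le3n$ augmentations takes $O(n^2T)$ operations with Fibonacci heaps.

**Corollary.** *Given $A$ and $\lambda$, Problem R can be solved in $O(n^3(sh+s+1))$ arithmetic operations. This is $O(n^5)$ in general, and $O(n^3)$ when $K=K_{\min}$.*

## 8. Schedules with slow recovery

### 8.1 Two timetables

Both timetables have tasks $z,x_1,\dots,x_f,y_1,\dots,y_g$, where $f,g\ge2$.

**Timetable I.** Let $p=10$, and let $a_i=0$ and $d_i=5$ for all tasks. The setup times are as follows, with indices read cyclically.

- From $x_m$: 6 to $x_{m+1}$, and 4 to every other task, including $x_m$.
- From $y_m$: 4 to $y_{m+1}$, and 6 to every other task, including $y_m$.
- From $z$: 5 to $z$, and 4 to every other task.

These times satisfy the triangle inequality. Setup times 4 and 5 give $k_{ij}=1$, and setup time 6 gives $k_{ij}=2$.

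Let $A$ be the identity, so that $K=1+f+2g$. Rotating the tasks $x_m$ attains the largest entry in every row of $(k_{ij})$. Rotating the tasks $y_m$ instead attains the smallest. Hence $h=f$ and $s=g$.

**Timetable II.** Number the tasks $0,\dots,n-1$, with $z=0$, $x_m=f+1-m$ and $y_m=f+m$. Let $p=4n$, $a_i=4i$ and $d_i=2$. Put $r_{ij}=0$ along the two rotations

$$1\to2\to\dots\to f\to1,\qquad f+1\to\dots\to f+g\to f+1.$$

Put $r_{00}=p-2$, and $r_{ij}=p-1$ for all remaining pairs.

By (1), $k_{ij}=0$ along each rotation, except that $k_{ij}=1$ on its closing step. Also $k_{00}=1$. Each remaining pair has $k_{ij}=1$ if $j>i$, and $k_{ij}=2$ otherwise. Let $A$ follow the first rotation and fix all other tasks.

**The disruption.** In both timetables, identify each drone with its last flight of a negative period. The rows are then the pairs $(i,t)$ with $t\ge-k_{iA(i)}$. Delay the arrival of flight $(z,-1)$ by any amount in $(0,1]$. This forbids its planned connection to $(z,0)$ and changes no other connection or benefit.

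**Exchange arcs.** Suppose that row $(i,t)$ takes a column of task $A(i')$, where $i'\ne i$, without idling. That column was planned for row $(i',t+\delta)$, where

$$\delta=k_{iA(i')}-k_{i'A(i')}.$$

We call $i\to i'$ an *exchange arc* with *shift* $\delta$. Table 1 lists the exchange arcs that we use. The shifts follow directly from the values of $k_{ij}$, with $\theta=1$ in Timetable I and $\theta=2$ in Timetable II.

**Table 1.** Selected exchange arcs.

| Arc | Shift | Weight |
|---|---|---|
| $z\to x_1$ | $0$ | $W$ |
| $x_m\to x_{m+1}$, $m<f$ | $\theta$ | $1$ |
| $x_f\to x_1$ | $1$ | $1$ |
| $x_f\to y_1$ | $-1$ | $1$ |
| $y_m\to y_{m+1}$, $m<g$ | $-\theta$ | $1$ |
| $y_g\to y_1$ | $-1$ | $1$ |
| $y_g\to z$ | $1$ | $1$ |

The $x$-cycle has total shift $h_0=\theta(f-1)+1$. The $y$-cycle has total shift $-s_0$, where $s_0=\theta(g-1)+1$.

### 8.2 Benefits and the lower bound

Put

$$\Theta=h_0s_0,\qquad N=fs_0+gh_0,\qquad W=\Theta N,\qquad M=\Theta(W+N)+1.$$

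Let $w_{iA(i)}=0$. For an arc $i\to i'$ of Table 1, let $w_{iA(i')}$ be its weight. Let all other $w_{ij}$ equal $M$. Define

$$e_{ij}=M(pk_{ij}+a_j-a_i)-w_{ij}.$$

These are integers bounded by a polynomial in $n$. They are non-negative, because $pk_{ij}+a_j-a_i\ge d_i\ge1$.

Every assignment $A'$ satisfies $E(A')=MpK(A')-\sum_iw_{iA'(i)}$. So $A$ is the unique maximizer of $E/K$, and $\lambda=Mp$. Apply (2) with $\mu_i=Ma_i$ and $\nu_j=-Ma_j$ to all rows, treating the drones as flights. This gives

$$\text{loss}=\sum_{\text{rows}}(w_{ij}+Mp\,\iota).\tag{10}$$

**Proposition 5.** *If $h_0$ and $s_0$ are coprime, the least loss is $W+N$. For every integer $L\ge1$, a plan of loss at most $L(W+N)$ has duration at least $\Theta/L-1$.*

**Proof.** A plan defines a permutation of the rows: send each row to the row whose planned column it takes. This permutation moves finitely many rows, including $(z,-1)$. By (10), if the loss is below $M$, then no row idles and every moved row follows an arc of Table 1.

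In that case, cut the cycle through $(z,-1)$ at its visits to task $z$. This gives $c\ge1$ *laps*. A lap that visits $x_1$ exactly $m$ times and $y_1$ exactly $m'$ times has $m,m'\ge1$. Its weight is $W+fm+gm'$, and its shift is

$$0+(h_0m-1)-1-(s_0m'-1)+1=h_0m-s_0m'.$$

The shifts around the cycle sum to zero. By coprimality, the sums over the laps satisfy

$$\sum m\ge s_0,\qquad \sum m'\ge h_0,\qquad\text{and hence}\quad \text{loss}\ge cW+N.\tag{11}$$

Now take one lap from $(z,-1)$ with $m=s_0$ and $m'=h_0$. Its periods increase strictly along the $x$-cycle, starting at $(x_1,-1)$. They then decrease strictly along the $y$-cycle, ending at $(y_g,-2)$. All these rows are distinct. They exist because $k_{x_1A(x_1)}=1$ and $k_{y_mA(y_m)}=2$. So the lap is a recovery plan, and by (11) its loss $W+N$ is least.

The second claim is trivial for $L>\Theta$. For $L\le\Theta$, a loss of at most $L(W+N)$ is below $M$. Then (11) gives

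$$c\le L+(L-1)N/W<L+1.$$

Thus $c\le L$, and some lap has $m\ge s_0/L$. This lap starts in a period at least $-1$, so its last visit to $x_f$ lies in a period at least $h_0m-2\ge0$. That flight does not use its planned connection. The duration is therefore at least $h_0m-1\ge\Theta/L-1$. ∎

**Proof of Theorem 2.** For (a), apply Proposition 5 to Timetable I with $f=h$ and $g=s$.

For (b), use Timetable II with $f+g=n-1$ and $g-f\in\{1,2\}$. The numbers $h_0=2f-1$ and $s_0=2g-1$ are odd and differ by 2 or 4, so they are coprime. Their product is $(n-2)^2-(g-f)^2\ge n^2-4n$. ∎

**An illustrative example.** Take Timetable I with $f=2$ and $g=3$. There are six tasks, with $K_{\min}=6$, $K=9$ and $K_{\max}=11$. In the least-loss plan, each row in the following cyclic list takes the flight planned for the next row:

$$(z,-1),\ (x_1,-1),\ (x_2,0),\ (x_1,1),\ (x_2,2),\ (x_1,3),\ (x_2,4),$$
$$(y_1,3),\ (y_2,2),\ (y_3,1),\ (y_1,0),\ (y_2,-1),\ (y_3,-2).$$

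The duration is $5=sh-1$ and the loss is 84. The drones $(z,-1)$ and $(x_1,-1)$ could instead swap their next flights. That plan has duration 0, but its loss is $W+M=577$.

**Remark 2.** The term $s$ in Theorem 1 cannot be dropped. Delete the tasks $x_m$ from Timetable I, so that $h=0$ and $s=g$. Allow the $s$ drones $(y_m,-2)$ to begin only with task $z$. One of them takes a flight $(z,t)$ with $t\ge s-1$, so every plan has duration at least $s-1$. A plan exists, given by the disjoint cycles

$$(y_m,-2)\to(z,m-2)\to(y_1,m-3)\to(y_2,m-4)\to\dots\to(y_m,-2),\qquad m=1,\dots,s.$$

## 9. Conclusion

In the model of [1], the graph approach extends to least-loss recovery in strongly polynomial time, but the single period must be replaced by a long window. For $n\ge6$, the shortest window that suffices for all instances has between $n^2-4n-1$ and $n^2+15$ periods. For given coprime $s,h\ge2$, it has between $sh-1$ and $sh+s+15$ periods. The drones added to raise the benefit per drone are therefore what allows a long optimal recovery, and one late flight is asymptotically as bad as a displacement of the whole fleet.

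The lower-order terms remain open. In particular, we have shown that the terms $sh$ and $s$ are each necessary, but not that their sum occurs in a single instance.

## References

1. Kats, V. and Levner, E. (2024). Maximizing the average environmental benefit of a fleet of drones under a periodic schedule of tasks. *Algorithms*, 17(7), 283.
2. Dantzig, G.B. and Fulkerson, D.R. (1954). Minimizing the number of tankers to meet a fixed schedule. *Naval Research Logistics Quarterly*, 1, 217–222.
3. Karzanov, A.V. and Livshits, E.M. (1978). Minimal quantity of operators for serving a homogeneous linear technological process. *Automation and Remote Control*, 39.
4. Orlin, J.B. (1982). Minimizing the number of vehicles to meet a fixed periodic schedule. *Operations Research*, 30(4), 760–776.
5. Orlin, J.B. (1984). Minimum convex cost dynamic network flows. *Mathematics of Operations Research*, 9(2), 190–207.
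6. Gassner, E. and Klinz, B. (2010). A fast parametric assignment algorithm with applications in max-algebra. *Networks*, 55(2), 61–77.
7. Bean, J.C., Birge, J.R., Mittenthal, J. and Noon, C.E. (1991). Matchup scheduling with multiple resources, release dates and disruptions. *Operations Research*, 39(3), 470–483.
8. Li, J.-Q., Mirchandani, P.B. and Borenstein, D. (2007). The vehicle rescheduling problem: Model and algorithms. *Networks*, 50(3), 211–229.
9. Clausen, J., Larsen, A., Larsen, J. and Rezanova, N.J. (2010). Disruption management in the airline industry: Concepts, models and methods. *Computers & Operations Research*, 37(5), 809–821.
10. Schlöter, M. and Weismantel, R. (2022). Minimum-cost flows over time. arXiv:2206.00526.
11. Merlet, G., Nowak, T. and Sergeev, S. (2014). Weak CSR expansions and transience bounds in max-plus algebra. *Linear Algebra and its Applications*, 461, 163–199.
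12. Etessami, K., Wojtczak, D. and Yannakakis, M. (2010). Quasi-birth-death processes, tree-like QBDs, probabilistic 1-counter automata, and pushdown systems. *Performance Evaluation*, 67(9), 837–857.
13. Deléage, J.-L. and Pierre, L. (1986). The rational index of the Dyck language $D_1'^{*}$. *Theoretical Computer Science*, 47, 335–343.
14. Chistikov, D., Czerwiński, W., Hofman, P., Pilipczuk, M. and Wehar, M. (2019). Shortest paths in one-counter systems. *Logical Methods in Computer Science*, 15(1). arXiv:1510.05460.
15. Edmonds, J. (1967). Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B, 241–245.
16. Speyer, D. and Sturmfels, B. (2004). The tropical Grassmannian. *Advances in Geometry*, 4(3), 389–411.
17. Fink, A. and Rincón, F. (2015). Stiefel tropical linear spaces. *Journal of Combinatorial Theory, Series A*, 135, 291–331.
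18. He, Z., Li, J. and Wahlström, M. (2021). Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. *Proceedings of ESA 2021*. arXiv:2011.13485.
19. Ahuja, R.K., Magnanti, T.L. and Orlin, J.B. (1993). *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.
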